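# A sharp limit on the convex verification of polynomial-of-integrals Lyapunov functionals for fluid flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials of integral functionals can prove stability of viscous flows whose perturbation energy is not monotone, and occupation-measure relaxations have been proposed for verifying the resulting inequalities. We determine how far this proposal can go for the Navier–Stokes equations with no-slip walls in two or three dimensions, or on the three-dimensional torus. The integrands may be arbitrary polynomials in the velocity and its derivatives, of first order near walls. We prove that a relaxation that is convex in the integrals and their time derivatives can verify that a nonzero functional of this kind is nonnegative and nonincreasing only if the energy is itself nonincreasing. This remains true when the relaxation includes small upper bounds on integrals. For functionals that are bounded below on the relaxation, time averages of quadratic first-order quantities cannot be bounded better than by the background method. In contrast, adding one nonconvex quadratic constraint to the tightest convex relaxation suffices to verify local stability of every linearly stable flow. For plane Couette flow, this moves the limit from a finite Reynolds number to infinity.

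## 1. Introduction

The classical way to prove that a steady viscous flow is stable is to check that the energy of every perturbation decays. This works up to a Reynolds number $\mathrm{Re}_E$, which is often far below the onset of instability. The background method (Doering and Constantin, 1992) plays a similar role for time averages. It amounts to using an auxiliary functional that is a multiple of the energy plus a linear term (Chernyshenko, 2022).

Goulart and Chernyshenko (2012) proposed going further with *polynomials of integrals*,
$$\mathcal V(u)=V(I_1(u),\dots,I_k(u)),\tag{1}$$
where the $I_j$ are the energy and finitely many mode amplitudes. Computations by Fuentes et al. (2022) showed that such functionals do prove stability beyond $\mathrm{Re}_E$; see also Darrow et al. (2026). These works rely on estimates tailored to a Galerkin projection. To dispense with such estimates, Fantuzzi (2022) used the occupation measures of Korda et al. (2018) to turn inequalities for polynomials of integrals into semidefinite programs.

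Fantuzzi (2022) did not expect those sufficient conditions to be necessary, and relaxation gaps are known for variational problems (Korda and Rios-Zertuche, 2022; Fantuzzi and Tobasco, 2022). Such examples concern a fixed functional. They leave open whether the method can succeed in Lyapunov analysis, where one is free to choose $k$, the integrands and $V$.

Here we answer this question for wall-bounded flows and for three-dimensional periodic flows. We allow all integrands that are polynomial in the velocity and its derivatives and are of first order near walls. The stability limit of the method is exactly $\mathrm{Re}_E$ (Theorem 1). With functionals bounded below, its bounds on mean energy and dissipation are exactly those of the background method (Theorem 2). The proofs use only the convexity of the relaxation, so neither higher relaxation orders nor stronger polynomial certificates can help. We also show that a single nonconvex constraint removes the obstruction to local stability (Theorem 3).

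Goulart and Chernyshenko (2012) and Fuentes et al. (2022) observed that the leading term of a Lyapunov functional should be an inviscid invariant. Our first step is to show that convex relaxation forces this on *every* integral on which $V$ really depends. The second step shows that, beyond $\mathrm{Re}_E$, the relaxed dynamics have an open set of growing directions. The idea of testing convex dynamics on eigenvectors is borrowed from the theory of convex processes (Aubin et al., 1986).

Between these steps we need to know the inviscid invariants, and we claim no novelty for their list. Serre (1984) classified first-order invariants, Enciso et al. (2016) characterized helicity, and Shevyakov (2026) classified three-dimensional local conservation laws of every order. We need a version for conserved integrals with variable coefficients and no-slip walls, also in two dimensions, and prove it in §5.

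## 2. A class of Lyapunov inequalities

Let $\Omega$ be one of the following:

- **(D1)** a smooth, bounded, connected domain in $\mathbb R^n$, or a periodic channel $\mathbb T^{n-1}\times(-1,1)$, with $n=2$ or $3$;
- **(D2)** the torus $\mathbb T^3$.

Let $\mathcal U$ be the space of divergence-free fields, smooth on $\overline\Omega$, that vanish on $\partial\Omega$ in case (D1) and have zero mean in case (D2). We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\mathbb P$ for the projection onto the $L^2$ closure $L^2_\sigma$ of $\mathcal U$, and $A=-\mathbb P\Delta$ for the Stokes operator. Perturbations of a smooth steady flow $U$, tangent to $\partial\Omega$, satisfy $\partial_tu=Lu+N(u)$, where $\nu>0$ and
$$Lu=\mathbb P(\nu\Delta u-U\cdot\nabla u-u\cdot\nabla U),\qquad N(u)=-\mathbb P(u\cdot\nabla u).$$

An *integral functional* is a map on $\mathcal U$ of the form
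$$I(u)=\int_\Omega\phi(x,u,\nabla u,\dots,\nabla^ru)\,dx,$$
where $\phi$ is a polynomial in $u$ and its derivatives, with no constant term and with coefficients in $C^\infty(\overline\Omega)$. The order $r$ is arbitrary, but near $\partial\Omega$ we require that $\phi$ depend only on $(x,u,\nabla u)$. This includes all integrands in Fantuzzi (2022).

If $e_I(u)$ is the Euler–Lagrange expression of $\phi$, then $DI(u)[w]=\langle e_I(u),w\rangle$ for $u,w\in\mathcal U$. The time derivative of $I$ is therefore
$$\dot I(u)=\langle e_I(u),Lu+N(u)\rangle .$$
Examples are the energy $E=\frac12\|u\|^2$ and the helicity $H=\langle u,\operatorname{curl}u\rangle$. We set $H=0$ if $n=2$. The flow is *energy stable* if $\dot E\le0$ on $\mathcal U$.

### 2.1 Convex relaxations and mixtures

Let $I=(I_1,\dots,I_k)$ and let $V$ be a polynomial. Then (1) has time derivative $\nabla V(I)\cdot\dot I$, so the Lyapunov conditions are polynomial inequalities on the set of pairs $(I(u),\dot I(u))$. A *convex relaxation* imposes them on a convex superset, possibly after appending further integrals.

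A *mixture* is a finitely supported probability measure $\pi$ on $\mathcal U$. We write $\pi(G)$ for the average of a function $G$, and set
$$y_\pi=\pi(I),\qquad z_\pi=\pi(\dot I).$$
Every convex relaxation contains all points $(y_\pi,z_\pi)$, and these points form the tightest one.

The conditions of Fantuzzi (2022) are convex relaxations in this sense. Whichever auxiliary fields are used to write $\dot I$ as integrals, such as the pressure or higher derivatives, each $u\in\mathcal U$ generates occupation and boundary measures. The quantities $I$ and $\dot I$ are linear in these measures, and the admissible measures form a convex set. The same holds for truncated moment vectors.

To study local stability, one can add integral constraints $G(u)\le\delta$ with $\delta>0$. These become linear constraints on the measures. They are satisfied by the *dilution* $\pi_t=(1-t)\delta_0+t\pi$ of any mixture once $t>0$ is small. Consequently, any successful verification solves the corresponding problem below.

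**Problem 1 (Stability).** Find $I$ and $V$, with $V(0)=0$ and $\mathcal V\not\equiv0$, such that for every mixture $\pi$ and all sufficiently small $t>0$ (depending on $\pi$),
$$V(y_{\pi_t})\ge0,\qquad \nabla V(y_{\pi_t})\cdot z_{\pi_t}\le0 .\tag{2}$$

**Problem 2 (Time averages).** Let $\Phi$ be an integral functional whose integrand has degree at most two in $(u,\nabla u)$ and involves no higher derivatives. Find $I$, $V$ and $B\in\mathbb R$ such that $V(y_\pi)$ is bounded below over all mixtures and
$$\pi(\Phi)+\nabla V(y_\pi)\cdot z_\pi\le B\qquad\text{for every mixture }\pi.\tag{3}$$

Condition (3) is the relaxation of $\Phi+\dot{\mathcal V}\le B$, which bounds the long-time average of $\Phi$. Problem 1 requires neither definiteness nor strict decay.

### 2.2 Main results

We assume (D1) or (D2) throughout.

**Theorem 1.** *Problem 1 has a solution if and only if the flow is energy stable.*

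**Theorem 2.** *If $(I,V,B)$ solves Problem 2, then for every $\varepsilon>0$ there are $\alpha\in\mathbb R$ and a smooth $\psi\in L^2_\sigma$ such that $W=\alpha E+\langle\psi,\cdot\rangle$ satisfies*
$$\Phi+\dot W\le B+\varepsilon\quad\text{on }\mathcal U.$$
*If the quadratic part of $\Phi$ is nonnegative, the infimum of $B$ in Problem 2 equals the background bound $\inf_{\alpha,\psi}\sup_{\mathcal U}(\Phi+\dot W)$.*

Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $A$. Let $a(u)\in\mathbb R^m$ list the amplitudes of $u$ in the first $m$ orthonormal eigenfunctions. Every $u\in\mathcal U$ satisfies $2E\le|a|^2+\|\nabla u\|^2/\sigma_{m+1}$, so it is legitimate to add to a relaxation the nonconvex constraint
$$2\pi(E)\le|\pi(a)|^2+\pi(\|\nabla u\|^2)/\sigma_{m+1}.\tag{4}$$

**Theorem 3.** *Suppose the spectrum of $L$ lies in the open left half-plane. Then there are $m\in\mathbb N$, $\delta>0$ and a positive semidefinite matrix $P$ such that $\mathcal V=E+a^{\mathsf T}Pa$ satisfies*
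$$V(y_\pi)\ge\pi(E),\qquad\nabla V(y_\pi)\cdot z_\pi\le-\tfrac\nu2\,\pi(\|\nabla u\|^2)$$
*for every mixture that obeys (4) and $\pi(E)\le\delta$. In particular, $\mathcal V$ is a local Lyapunov functional.*

**Remark 1.** Theorems 1 and 2 do not cover integrands that are nonlocal in the velocity, measures on products of $\Omega$, or pointwise bounds on $u$. Theorem 3 concerns the exact convex hull intersected with (4), and makes no claim about a particular semidefinite truncation.

## 3. Reduction to quadratic functionals

Let $\mathcal Q$ be the space of functionals
$$W=\alpha E+\beta H+\langle\psi,\cdot\rangle,\qquad\psi\in L^2_\sigma\text{ smooth},\tag{5}$$
with $\beta=0$ if $n=2$. It contains every linear integral functional. The following result is proved in §5.

**Proposition 4.** *Let $W$ be an integral functional, homogeneous of degree $q\ge2$, with $\langle e_W(u),N(u)\rangle=0$ for all $u\in\mathcal U$. Then $W=0$ if $q\ge3$, and $W=\alpha E+\beta H$ if $q=2$.*

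### 3.1 Rare fields of large amplitude

A field of large amplitude and small probability can change $z_\pi$ while leaving $y_\pi$ almost unchanged. This severely restricts $V$.

**Proposition 5.** *Suppose $(I,V,B)$ solves Problem 2 for some $\Phi$, possibly zero. Then $I$ and $V$ can be replaced, without changing $V(y_\pi)$ or $\nabla V(y_\pi)\cdot z_\pi$ for any $\pi$, so that the $I_j$ are linearly independent elements of $\mathcal Q$. If $V$ is homogeneous, it remains so.*

*Proof.* A linear relation among the $I_j$ also holds among the $\dot I_j$, and can be used to eliminate a variable. If a directional derivative of $V$ vanishes identically, then $V=\tilde V\circ T$ for a linear map $T$ onto $\mathbb R^{k-1}$, and we replace $(I,V)$ by $(TI,\tilde V)$. After finitely many such steps, the $I_j$ are independent and
$$\eta\cdot\nabla V\equiv0\ \Longrightarrow\ \eta=0.\tag{6}$$
The convex set $\mathcal K=\{y_\pi\}$ contains $0$ and spans $\mathbb R^k$, so it has interior points.

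Let $q$ be the largest degree for which the homogeneous part $I^{(q)}$ of $I$ is nonzero on $\mathcal U$. If $q\le1$ we are done, so assume $q\ge2$. Fix $u\in\mathcal U$ and set
$$\eta(u)=\langle e_{I^{(q)}}(u),N(u)\rangle\in\mathbb R^k .$$
As $R\to\infty$ we have $I(Ru)=O(R^q)$, $\Phi(Ru)=O(R^2)$ and $\dot I(Ru)=R^{q+1}\eta(u)+O(R^q)$.

Apply (3) to $(1-\theta)\pi+\theta\delta_{Ru}$ with $\theta=sR^{-q-1}$ and $s>0$. Letting $R\to\infty$ gives
$$\pi(\Phi)+\nabla V(y_\pi)\cdot(z_\pi+s\eta(u))\le B.$$
Letting $s\to\infty$, we conclude that
$$\eta(u)\cdot\nabla V\le0\quad\text{on }\overline{\mathcal K}.\tag{7}$$

If $q$ is even, then $\eta(-u)=-\eta(u)$, so equality holds in (7).

If $q$ is odd, the choice $\theta=sR^{-q}$ shows that $\overline{\mathcal K}$ is invariant under translation by $sI^{(q)}(\pm u)=\pm sI^{(q)}(u)$. Hence it is invariant under the span $\Sigma$ of $I^{(q)}(\mathcal U)$. Moreover $\eta(u)\in\Sigma$, because $c\cdot I^{(q)}\equiv0$ implies $c\cdot\eta\equiv0$. For $y\in\overline{\mathcal K}$, the polynomial $s\mapsto V(y+s\eta(u))$ is therefore nonincreasing and bounded below on $\mathbb R$. It must be constant, so equality again holds in (7).

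Since $\mathcal K$ has interior points, (6) gives $\eta(u)=0$ for all $u$. By Proposition 4, $q=2$ and each $I_j^{(2)}$ is a combination of $E$ and $H$. ∎

### 3.2 Concentrated fields

Given a compactly supported divergence-free field $w$ on $\mathbb R^n$ and $x_0\in\Omega$, the field $w_\epsilon(x)=\epsilon^{-n/2}w((x-x_0)/\epsilon)$ lies in $\mathcal U$ for small $\epsilon$.

**Lemma 6.** *Let $S$ be a continuous symmetric matrix field on an open set $O\subset\Omega$. If $\int u\cdot Su=0$ for all $u\in\mathcal U$ supported in $O$, then $S=0$.*

*Proof.* Testing with $w_\epsilon$ gives $S(x_0):\int w\otimes w=0$. Replace $w$ by $Tw(T^{-1}\cdot)$ with $T$ invertible. For $w\neq0$, the matrices $T(\int w\otimes w)T^{\mathsf T}$ span the symmetric matrices. ∎

Both $E$ and $H$ are conserved by $N$. For $W$ as in (5) we thus have $\dot W(u)=\langle\psi,Lu\rangle+Q_W(u)$, where
$$Q_W(u)=\alpha\langle u,Lu\rangle+2\beta\langle\operatorname{curl}u,Lu\rangle+\int_\Omega u\cdot(\nabla\psi)u\,dx .$$
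With $\omega=\operatorname{curl}w$,
$$Q_W(w_\epsilon)=-2\nu\beta\epsilon^{-3}\!\int\omega\cdot\operatorname{curl}\omega+O(\epsilon^{-2}).$$
The integral is nonzero for a localized helical wave and changes sign under reflection. If $\beta=0$, then $Q_W(w_\epsilon)=-\nu\alpha\epsilon^{-2}\|\nabla w\|^2+O(1)$. Hence, for bounds holding on $\mathcal U$ with some constant $C$:

- **(Q1)** $Q_W\le C\|\nabla u\|^2$ implies $\beta=0$;
- **(Q2)** $Q_W\le C\|u\|\|\nabla u\|$ implies $\beta=0$ and $\alpha\ge0$.

**Lemma 7.** *(a) If $W\in\mathcal Q$ and $\dot W\in\mathcal Q$, then $W=0$.*

*(b) If the flow is not energy stable, there is $\lambda>0$ such that the only $W\in\mathcal Q$ with $\dot W\le\lambda W$ on $\mathcal U$ is $W=0$.*

*Proof.* (a) Applying (Q2) to $\pm W$ gives $\alpha=\beta=0$. The quadratic part of $\dot W$ is then $\int u\cdot(\nabla\psi)u=\alpha'E+\beta'H$ for some $\alpha',\beta'$. Testing with $w_\epsilon$ gives $\beta'=0$. By Lemma 6, the symmetric part of $\nabla\psi$ is a multiple of the identity. It is traceless, so it vanishes.

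The linear part $\langle\psi,Lu\rangle$ is bounded by $C\|u\|$. After integrating the advective terms by parts, the same holds for $\langle\psi,Au\rangle$. As $\mathcal U$ is a core for the self-adjoint operator $A$, we get $\psi\in D(A)$, so $\psi$ vanishes on $\partial\Omega$. Korn's identity $\|\nabla\psi\|^2=\frac12\|\nabla\psi+\nabla\psi^{\mathsf T}\|^2$ now gives $\psi=0$.

(b) Choose $u_0$ with $\dot E(u_0)>0$. Since $L$ has compact resolvent, we can choose $\lambda$ outside its spectrum with $0<\lambda<\dot E(u_0)/E(u_0)$. If $\dot W\le\lambda W$, the linear part $\langle\psi,(L-\lambda)u\rangle$ of $\dot W-\lambda W$ must vanish. Since $(L-\lambda)\mathcal U$ is dense in $L^2_\sigma$, we have $\psi=0$. By (Q2), $W=\alpha E$ with $\alpha\ge0$. Evaluating at $u_0$ forces $\alpha=0$. ∎

## 4. Limits of the relaxation

### 4.1 Stability

*Proof of Theorem 1.* If the flow is energy stable, take $\mathcal V=E$. Conversely, suppose that it is not and that $(I,V)$ solves Problem 1. We may assume the $I_j$ are independent.

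Let $V_d$ be the nonzero homogeneous part of $V$ of lowest degree $d\ge1$. Since $(y_{\pi_t},z_{\pi_t})=t(y_\pi,z_\pi)$, we can divide (2) by $t^d$ and let $t\to0$. This gives
$$V_d(y)\ge0,\qquad\nabla V_d(y)\cdot z\le0\tag{8}$$
at all points $(y_\pi,z_\pi)$. By homogeneity, (8) holds on the convex cone $\mathcal C\subset\mathbb R^{2k}$ that they generate. By Proposition 5 with $\Phi=0$ and $B=0$, we may assume that the $I_j$ are independent elements of $\mathcal Q$ and that $V_d$ is still nonzero.

The $2k$ functionals $I_j,\dot I_j$ are linearly independent. Indeed, if $c\cdot I+c'\cdot\dot I=0$, then Lemma 7(a) applied to $c'\cdot I$ gives $c'=0$, and then $c=0$. Thus $\mathcal C$ has nonempty interior.

Take $\lambda$ from Lemma 7(b). Suppose the interior of $\mathcal C$ misses the subspace $\{z=\lambda y\}$. Separation then yields $c\ne0$ with $c\cdot(z-\lambda y)\le0$ on $\mathcal C$. So $W=c\cdot I$ is nonzero and satisfies $\dot W\le\lambda W$, contradicting Lemma 7(b).

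Therefore $(y,\lambda y)\in\mathcal C$ for all $y$ in a nonempty open set. For these $y$, Euler's identity and (8) give
$$0\le\lambda d\,V_d(y)=\nabla V_d(y)\cdot\lambda y\le0 .$$
Hence $V_d\equiv0$, which is a contradiction. ∎

### 4.2 Time averages

*Proof of Theorem 2.* By Proposition 5 we may assume $I_j\in\mathcal Q$.

Hopf's extension lemma (Temam, 1977, Ch. II, §1.4) provides a smooth divergence-free $\tau$, equal to $U$ on $\partial\Omega$, with $|\int u\cdot(\nabla\tau)u|\le\frac\nu2\|\nabla u\|^2$ on $\mathcal U$. On the torus, take for $\tau$ the mean of $U$. Then $W_0=E+\langle U-\tau,\cdot\rangle$ satisfies
$$\dot W_0=-\nu\|\nabla u\|^2-\int u\cdot(\nabla\tau)u+\langle U-\tau,Lu\rangle\le C-\tfrac\nu4\|\nabla u\|^2.\tag{9}$$
Append $W_0$ to $I$, leaving $V$ independent of the new variable, and consider the convex set
$$\mathcal D=\{(s,z_\pi):\ \pi\text{ a mixture},\ s\le\pi(\Phi)\}.$$

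Along any sequence of mixtures with $z_\pi\to0$, inequality (9) bounds $\pi(\|\nabla u\|^2)$, and hence $y_\pi$. So $\nabla V(y_\pi)\cdot z_\pi\to0$, and (3) gives $\limsup\pi(\Phi)\le B$. Thus $(B+\varepsilon,0)\notin\overline{\mathcal D}$, and there are $c_0,c,\gamma$ with
$$c_0s+c\cdot z\le\gamma<c_0(B+\varepsilon)\quad\text{on }\mathcal D .$$
Letting $s\to-\infty$ shows $c_0\ge0$. Since $(0,0)\in\mathcal D$, we also have $c_0\neq0$. Hence $W=c\cdot I/c_0\in\mathcal Q$ satisfies $\Phi+\dot W\le B+\varepsilon$. Comparing quadratic parts gives $Q_W\le C\|\nabla u\|^2$, so $\beta=0$ by (Q1).

For the last statement, let $W=\alpha E+\langle\psi,\cdot\rangle$ satisfy $\Phi+\dot W\le B'$, where the quadratic part of $\Phi$ is nonnegative. Then $Q_W\le0$, so $\alpha\ge0$ by (Q2). The functional $W+\varepsilon W_0$ is bounded below, and with a linear $V$ it solves Problem 2 for $B=B'+C\varepsilon$. ∎

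### 4.3 One nonconvex constraint

The next proof combines the classical operator Lyapunov equation (Datko, 1970) with a tail estimate of the kind used by Goulart and Chernyshenko (2012).

*Proof of Theorem 3.* Let $H^1_\sigma=D(A^{1/2})$. The analytic semigroups generated by $L$ and $L^*$ decay exponentially, and $\|e^{tL^*}\|_{L^2\to H^1_\sigma}\le Ct^{-1/2}e^{-\gamma t}$ for some $\gamma>0$. Therefore
$$S=\int_0^\infty e^{tL^*}e^{tL}\,dt$$
is positive semidefinite, is bounded from $L^2_\sigma$ to $H^1_\sigma$, and satisfies $2\langle Su,Lu\rangle=-\|u\|^2$ on $\mathcal U$.

Let $\Pi$ project onto the first $m$ Stokes modes and set $S_m=\Pi S\Pi$. Then
$$S-S_m=(1-\Pi)S+\Pi S(1-\Pi)$$
tends to zero in operator norm on $H^1_\sigma$. For the first term this holds because $S$ is compact on $H^1_\sigma$. For the second it holds because $\|1-\Pi\|_{H^1_\sigma\to L^2}\to0$. Since $|\langle w,Lu\rangle|\le C\|\nabla w\|\|\nabla u\|$ for $w\in H^1_\sigma$, there are $\epsilon_m\to0$ with
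$$2\langle S_mu,Lu\rangle\le-\|u\|^2+\epsilon_m\|\nabla u\|^2 .$$

Choose $C_0>0$ with $\dot E\le-\nu\|\nabla u\|^2+C_0\|u\|^2$, and let $\mathcal V=E+C_0\langle S_mu,u\rangle$. This has the required form, and clearly $V(y_\pi)\ge\pi(E)$.

For a mixture $\pi$, put $\bar u=\pi(u)$ and $D=\pi(\|\nabla u\|^2)\ge\|\nabla\bar u\|^2$. Integration by parts gives $|\langle S_m\bar u,N(u)\rangle|\le C_m\|\bar u\|\|u\|^2$. Hence
$$\begin{aligned}\nabla V(y_\pi)\cdot z_\pi&=\pi(\dot E)+2C_0\langle S_m\bar u,L\bar u+\pi(N)\rangle\\&\le-\nu D+C_0\big(2\pi(E)-\|\bar u\|^2\big)+C_0\epsilon_mD+C_m'\|\bar u\|D .\end{aligned}$$
By (4), the bracket is at most $D/\sigma_{m+1}$. Fix $m$ so that $C_0(\epsilon_m+1/\sigma_{m+1})\le\nu/4$. Since $\|\bar u\|^2\le2\delta$, it remains to choose $\delta$ with $C_m'\sqrt{2\delta}\le\nu/4$. ∎

## 5. Conserved integrals

This section proves Proposition 4. We write $(\nabla g)_{ij}=\partial_jg_i$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\omega=\operatorname{curl}u$, which is a scalar if $n=2$. Brackets denote commutators, with $[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$ for vector fields.

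A divergence-free germ at a point extends to an element of $\mathcal U$ supported in any ball around that point, by cutting off a potential. We also recall that $N(u)=-u\cdot\nabla u-\nabla p(u)$, where $-\Delta p(u)=\partial_i\partial_j(u_iu_j)$ with homogeneous Neumann conditions.

### 5.1 Two auxiliary results

**Lemma 8.** *Let $O'\Subset\Omega$ be a ball, let $x_0\in\Omega\setminus\overline{O'}$, and let $h$ be harmonic near $x_0$. For every $s$, the derivatives of $h$ of orders $1,\dots,s$ at $x_0$ agree with those of a linear combination of pressures $p(w)$, with $w\in\mathcal U$ supported in $O'$.*

*Proof.* Let $\ell$ be a combination of these derivatives at $x_0$ that annihilates all such $p(w)$. Since $\ell(1)=0$, we can solve $-\Delta g=\ell$ with homogeneous Neumann conditions. Then $0=\ell(p(w))=\int w\cdot(\nabla^2g)w$.

By Lemma 6, $\nabla^2g=0$ on $O'$, and hence on $\Omega\setminus\{x_0\}$ by analyticity. Near $x_0$, therefore, $g$ is an affine function plus a distribution $g_0$ supported at $x_0$. So $\ell=-\Delta g_0$ annihilates $h$. The claim follows by finite-dimensional duality. ∎

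**Lemma 9.** *Consider a linear space of pairs $(K,M)$ of traceless symmetric $n\times n$ matrices in which every $K$ occurs. Fix $\varsigma=\pm1$ and suppose $[M_1,K_2]=\varsigma[M_2,K_1]$ for any two pairs. Then $M=\Lambda K$ for a linear map $\Lambda$. If $\varsigma=-1$, then $\Lambda$ is scalar. If $\varsigma=1$, then $\Lambda=0$ for $n=3$ and $\operatorname{tr}\Lambda=0$ for $n=2$.*

*Proof.* If $K_1=0$, then $M_1$ commutes with every symmetric matrix, so it vanishes. Thus $\Lambda$ exists. For $n=2$, the commutator is an area form on the plane of traceless symmetric matrices, and both claims follow.

For $n=3$, let $b$ be a unit vector, $K_1=bb^{\mathsf T}-\frac13\mathrm{Id}$, and $\Theta x=b\times x$. Since $[K_1,\Theta]=0$,
$$\operatorname{tr}([\Theta,M_1]K_2)=\operatorname{tr}(\Theta[M_1,K_2])=\varsigma\operatorname{tr}(\Theta[M_2,K_1])=0$$
for all $K_2$. So $M_1$ commutes with $\Theta$ and is a multiple of $K_1$. These eigenvectors $K_1$ form a connected spanning set, so $\Lambda$ is scalar. If $\varsigma=1$, the hypothesis forces the scalar to vanish. ∎

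We will apply Lemma 9 through the following identity: if $M=\nabla^2r$ and $K=\nabla^2h$, the components of $\operatorname{curl}(M\nabla h)$ are, up to fixed signs, the off-diagonal entries of $[M,K]$.

### 5.2 Proof of Proposition 4

Put $e=e_W$ and
$$\zeta(u)=\operatorname{curl}e(u),\qquad\Xi(u)=\nabla\mathbb Pe(u).$$
Both are homogeneous of degree $q-1$, and $\zeta$ is a differential polynomial. Differentiate $\langle e(u),N(u)\rangle=0$ in a compactly supported direction, and use the formal self-adjointness of $De(u)$. This shows that $De(u)[N(u)]+(\Xi+\Xi^{\mathsf T})u$ is locally a gradient, so
$$D\zeta(u)[N(u)]+\operatorname{curl}\big((\Xi(u)+\Xi(u)^{\mathsf T})u\big)=0\quad\text{in }\Omega.\tag{10}$$

**Step 1: adding a harmonic gradient to $u$ does not change $\zeta$.** Let $v,w\in\mathcal U$ be supported in balls $O,O'$ with disjoint closures. Outside $\overline{O'}$, the matrix $\Xi(w)$ is the Hessian of a harmonic function. Subtracting (10) for $v$ from (10) for $v+tw$ gives
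$$t^2D\zeta(v)[\nabla p(w)]=2t^{q-1}\operatorname{curl}(\Xi(w)v)\quad\text{on }O.\tag{11}$$
If $q\ne3$, the left side must vanish. We now show that it also vanishes for $q=3$.

In that case $D\zeta(v_1)[v_2]$ is symmetric in $v_1,v_2$. Use (11) with $w=w_1$ and $v=\nabla p(w_2)$ near a point, and then exchange $w_1$ and $w_2$. This gives
$$[\Xi(w_1),\nabla^2p(w_2)]=[\Xi(w_2),\nabla^2p(w_1)]\quad\text{outside }\overline{O'}.$$
Let $(p,g)$ range over linear combinations of the pairs $(p(w),\mathbb Pe(w))$. Lemmas 8 and 9 give $\nabla g=\Lambda(x)\nabla^2p$ outside $\overline{O'}$, with $\Lambda$ smooth. For $n=3$, they give $\Lambda=0$.

For $n=2$, encode a traceless symmetric matrix $K$ as $K_{11}-iK_{12}$. Then $\nabla^2p$ and $\nabla g$ become holomorphic functions $\kappa$ and $\rho$, with $\rho=\alpha_1\kappa+\alpha_2\bar\kappa$ and $\operatorname{Re}\alpha_1=\frac12\operatorname{tr}\Lambda=0$. Apply $\bar\partial$ to this relation. By Lemma 8 we can prescribe $\kappa=0$ and $\kappa'\ne0$ at any point, so $\alpha_2=0$. Then $\alpha_1$ is holomorphic, so it equals a constant $ib$ with $b$ real. This means that $g+b\nabla^\perp p$ is a constant vector outside $\overline{O'}$.

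Suppose $b\ne0$, and consider a pair for which this constant vector is zero. Since $g$ is tangent to the wall and $p$ satisfies Neumann conditions, $\nabla p=0$ on $\partial\Omega$. By unique continuation, $\nabla p=0$ outside $\overline{O'}$. The gradients $\nabla p$ would therefore span a space of dimension at most two there, contradicting Lemma 8. So again $\Lambda=0$.

Thus the left side of (11) always vanishes. By Lemma 8, $D\zeta(u)[\nabla h]=0$ for all divergence-free germs $u$ and harmonic germs $h$.

**Step 2: after subtracting a multiple of $E$, the germ of $\Xi$ depends only on that of $\omega$.** Suppose $u_1=u_2$ on a ball $O$. There $N(u_1)-N(u_2)$ is a harmonic gradient and $S=\Xi(u_1)-\Xi(u_2)$ is a Hessian. Step 1 and (10) give $\operatorname{curl}(Su_1)=0$ on $O$.

Adding the same $v\in\mathcal U$, supported in $O$, to both fields changes neither $e(u_1)-e(u_2)$ nor $S$. So $\operatorname{curl}(Sv)=0$, whence $\int v\cdot Sv=0$. By Lemma 6, $S=0$ on $O$. Thus $\Xi$ is defined on germs.

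Now let $X=\nabla h$ be a harmonic gradient on $O$.

If $q\ge3$, extend a given germ $u$ to a field supported in $O$. By Step 1, $D\Xi(u)[X]$ is the gradient of a field with zero curl and divergence, so it is harmonic on $O$. It vanishes near $\partial O$, where $\Xi(u+tX)=t^{q-1}\Xi(X)$. Hence it is zero.

If $q=2$, apply (10) to a field equal to $X$ near a point. There $N$ is a harmonic gradient and $\Xi(X)$ is a traceless Hessian, so $[\Xi(X),\nabla X]=0$. Polarization and Lemma 9 give $\Xi(X)=\alpha(x)\nabla X$. The rows of $\alpha(x)K$ are then gradients for every constant traceless symmetric $K$, so $\alpha$ is constant. Replacing $W$ by $W-\alpha E$ makes $\Xi(X)=0$.

In both cases the claim follows, because divergence-free germs with equal curl differ by a harmonic gradient.

**Step 3: equivariance.** Fix a ball $O\Subset\Omega$. Let $\omega$ be compactly supported in $O$, and divergence-free if $n=3$. Using the Biot–Savart law and a cutoff, choose $u\in\mathcal U$, linearly and continuously in $\omega$, with $\operatorname{curl}u=\omega$ near $\overline O$.

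By Step 2, $\mathbb Pe(u)$ is constant near $\partial O$. Subtracting this constant gives a divergence-free field $Y(\omega)$, compactly supported in $O$, with $\nabla Y=\Xi(u)$ and $\operatorname{curl}Y=\zeta(u)$ on $O$. The map $Y$ is a continuous homogeneous polynomial of degree $q-1$.

Let $\mathcal L_X\omega$ denote $X\cdot\nabla\omega$ if $n=2$ and $[X,\omega]$ if $n=3$. We claim that
$$DY(\omega)[\mathcal L_X\omega]=[X,Y(\omega)]\tag{12}$$
for all smooth divergence-free $X$ on $\overline O$.

First let $X$ be the gradient of a harmonic polynomial, cut off outside $\overline O$. On $O$,
$$\operatorname{curl}\big(N(u+X)-N(u)\big)=-\mathcal L_X\omega,\qquad(\nabla Y+\nabla Y^{\mathsf T})X=[X,Y]+\nabla(X\cdot Y).$$
Subtracting (10) for $u$ from (10) for $u+X$ shows that the two sides of (12) have the same curl. Both are divergence-free and compactly supported, so they agree.

The fields satisfying (12) form a Lie algebra. To see this, differentiate (12) for $X_1$ in the direction $\mathcal L_{X_2}\omega$ and antisymmetrize. This algebra contains the traceless symmetric linear fields, which generate $\mathfrak{sl}_n$. The homogeneous divergence-free polynomial fields of each degree form an irreducible $\mathfrak{sl}_n$-module (Fulton and Harris, 1991, Lectures 11 and 13), and each of these modules contains a nonzero harmonic gradient. So (12) holds for all divergence-free polynomial fields, and the claim follows by approximation.

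Finally, $Y$ is defined on germs. Indeed, if $\omega_1=\omega_2$ on a smaller ball, then $Y(\omega_1)-Y(\omega_2)$ equals a constant $c$ there. By (12), $[X,c]=-c\cdot\nabla X$ is also constant there for every $X$, which forces $c=0$. Hence (12) holds for germs.

**Step 4: local form of $Y$.** Let $n=3$. Near a point where $\omega\ne0$, choose volume-preserving coordinates $s$ with $\omega=\partial_3$. The fields $\partial_1,\partial_2,\partial_3,s_1\partial_3,s_2\partial_3$ commute with $\omega$. By (12) they commute with $Y$, so $Y=\mu\omega$ with $\mu$ locally constant.

The field $X=s_1\partial_1-s_3\partial_3$ satisfies $[X,\omega]=\omega$, so (12) and Euler's identity give $(q-1)Y=Y$. If $q\ge3$, then $Y=0$ at these germs, and at all germs because $Y$ is polynomial. If $q=2$, then $Y$ is linear. Comparing two germs with independent values and their sum shows that $\mu$ does not depend on the germ. Then $\zeta=\mu\operatorname{curl}\omega$, which is the value of $\zeta$ for the functional $\mu H/2$.

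Let $n=2$. Near a point where $\omega>0$ and $\nabla\omega\ne0$, choose area-preserving coordinates with $s_1=\omega$ and $\partial_2=\nabla^\perp\omega$. Taking $X=\partial_2$ and $X=s_1\partial_2$ in (12) gives $Y=\mu(s_1)\partial_2$. Taking $X=s_1\partial_1-s_2\partial_2$ gives $s_1\mu'=(q-2)\mu$. Hence
$$Y=c\,Y_0,\qquad Y_0=\nabla^\perp(\omega^{q-1}),$$
where $c$ is locally constant in $x$ but might depend on the germ.

The map $Y_0$ also satisfies (12), and every scalar germ has the form $\mathcal L_X\omega$. Thus $DY=c\,DY_0$, so $c$ has zero derivative in every direction. The germs under consideration are connected by polygonal paths, so $c$ does not depend on the germ. By polynomiality $Y=cY_0$ for all germs, and $\zeta$ is that of a multiple of $\int\omega^q$.

In both dimensions the constants agree on overlapping balls, so they are the same throughout $\Omega$.

**Step 5: a functional with $\zeta\equiv0$ vanishes on $\mathcal U$.** Every $u\in\mathcal U$ has a global vector potential or stream function, since it has zero mean or zero flux through each wall. Applying a locally finite partition of unity to the potential gives $u=\sum u_i$, with each $u_i\in\mathcal U$ supported in a ball.

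Each $De(u)[u_i]$ is curl-free and supported in that ball, so it is the gradient of a function supported there. Hence $(q-1)e(u)=\sum De(u)[u_i]$ is a gradient, and $qW(u)=\langle e(u),u\rangle=0$.

Together with Step 4, this proves the proposition for $n=3$. For $n=2$, it shows that $W=\alpha E+c\int\omega^q$, with $\alpha=0$ unless $q=2$.

**Step 6: walls exclude $\int\omega^q$.** On the wall $N(u)=-\nabla p(u)$, while $\operatorname{curl}N(u)=-u\cdot\nabla\omega$ in $\Omega$. Integrating by parts, conservation of $\int\omega^q$ would mean that
$$\oint_{\partial\Omega}\omega^{q-1}\,\partial_sp(u)\,ds=0\qquad\forall u\in\mathcal U,\tag{13}$$
where $s$ is arclength. By Lemma 8 and unique continuation, some compactly supported $w\in\mathcal U$ has $\partial_sp(w)\not\equiv0$ on $\partial\Omega$. Choose a smooth $f\ge0$ on $\partial\Omega$ with $\oint f^{q-1}\partial_sp(w)\,ds\ne0$.

Let $d$ be the distance to the wall, let $\chi$ be a cutoff equal to one near zero, and set
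$$v_\epsilon=\nabla^\perp\big(\tfrac12d^2\chi(d/\epsilon)f(s)\big)\in\mathcal U .$$
This field has wall vorticity $f$, and $\|\nabla p(v_\epsilon)\|\le\|v_\epsilon\cdot\nabla v_\epsilon\|\to0$. By the trace theorem,
$$\oint f^{q-1}\partial_sp(v_\epsilon)\,ds=-\oint p(v_\epsilon)\,\partial_s(f^{q-1})\,ds\to0 .$$
For small $\epsilon$, the fields $w$ and $v_\epsilon$ have disjoint supports, so their pressures add. Then $u=w+v_\epsilon$ violates (13), and therefore $c=0$. ∎

## 6. Examples

The first example shows that the loss due to convex relaxation can be unbounded. The second shows that our assumptions on the domain cannot simply be dropped.

### 6.1 Plane Couette flow

Consider the linear shear flow in a two- or three-dimensional periodic channel. For any fixed periods, $\mathrm{Re}_E$ is finite. On the other hand, Romanov (1973) proved that the spectrum of $L$ lies in the open left half-plane at every Reynolds number.

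By Theorem 3, a local Lyapunov functional of the form (1) exists for all $\mathrm{Re}$. By Theorem 1, once $\mathrm{Re}>\mathrm{Re}_E$, no convex relaxation in the sense of §2.1 verifies this or any other nonzero functional of the form (1).

Global results are lost too. In two dimensions, with a period of $1.659$ channel widths, $\mathrm{Re}_E\approx177.2$ when $\mathrm{Re}$ is based on the full width and velocity difference. Fuentes et al. (2022) numerically verified a quartic global Lyapunov functional of the form (1) at $\mathrm{Re}=252.4$. No occupation-measure relaxation of the type in Fantuzzi (2022) can reproduce this result. There is no contradiction, because their bound on the dissipation of unresolved modes is, like (4), a nonconvex constraint.

### 6.2 The two-dimensional torus

On $(\mathbb R/2\pi\mathbb Z)^2$, consider zero-mean perturbations of the forced flow $U=(\sin x_2,0)$. As in the classical argument of Marchioro (1986), the functional $W=\frac12(\|\omega\|^2-\|u\|^2)$ is nonnegative and satisfies
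$$\dot W=-\nu\big(\|\nabla\omega\|^2-\|\omega\|^2\big)\le0 .$$
With a linear $V$, it solves Problem 1 for every $\nu>0$, although the flow is not energy stable for small $\nu$. Theorem 1 therefore fails on $\mathbb T^2$, where there are no walls to prevent the conservation of enstrophy.
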